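\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CR}{\textsf{Contention Resolution}}
\newcommand{\LocalClock}{\textsf{LocalClock}}
\newcommand{\GlobalClock}{\textsf{GlobalClock}}
\newcommand{\Crowd}{\mathrm{Crowd}}
\newcommand{\Late}{\mathrm{Late}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem*{remark}{Remark}

\title{Contention Resolution with One Bit of Global Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \CR, anonymous parties wake up over time, and each needs one slot alone on a shared resource. When a party's only feedback is the acknowledgment of its own success, a global clock makes a large difference. It permits stable throughput under Poisson wake-ups, and latency $n(\log\log n)^{1+o(1)}$ for $n$ parties woken by an adversary.

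We ask how much a party really needs to know about the global time. In our model it is told a few bits, \emph{once}, when it wakes up. The bits are a fixed function of the wake-up time, and afterwards the party has only its local clock.
\begin{description}
\item[One Bit Gives Stability.] There is a one-bit protocol that is stable under Poisson wake-ups of a small positive rate, and against an adaptive adversary with a given burst bound and a small enough rate. Its latency has stretched-exponential tails, uniformly in time, which is impossible with zero bits. For each Poisson rate below $1/e$, a constant number of bits suffices.
\item[One Bit Gives Near-Linear Latency.] For every $K\ge2$ there is a one-bit protocol with latency $K^{O(1)}n(\log n)^{1/K}$, in expectation and with high probability, against an adaptive adversary. If an upper bound $N\ge n$ is known, this gives latency $n(\log\log N)^{O(1)}$.
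\item[Counters Are Much Weaker.] With the $b$ low-order bits of the time, $b$ fixed, the best expected latency of a memoryless protocol is $n(\log n)^{2^{-b}\pm o(1)}$, where the lower bound holds for infinitely many $n$. Thus one well-chosen bit outperforms a counter of any fixed width.
\end{description}
The one-bit clocks are built from Haight's sets of residues, whose difference set is everything although their fourfold sumset is small.
\end{abstract}

\section{Introduction}

In each time slot of \CR, every waiting party either idles or \emph{grabs} a shared resource. A party that grabs alone succeeds and leaves. If several grab, all of them fail. We consider identical randomized parties and \emph{acknowledgment-based} protocols, in which a party observes only the outcome of its own grabs. In the \emph{finite} setting an adversary wakes an unknown number $n$ of parties, and the goal is low \emph{latency}, the time from a party's wake-up to its success. In the \emph{unbounded} setting parties arrive forever, and the goal is stability.

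What can be achieved depends on what the parties know about time.

\begin{description}
\item[Local Clocks.] In the \LocalClock{} model a party knows only its age. Kelly~\cite{Kel85} asked whether any such protocol is stable at a positive Poisson rate. Kelly and MacPhee~\cite{KM87} showed that protocols that back off too slowly see only finitely many successes, and Aldous~\cite{Ald87} showed that binary exponential backoff is unstable. Goldberg and Lapinskas~\cite{GL26} recently proved Aldous's conjecture that every backoff protocol is unstable. In the finite setting, De Marco, Kowalski, and Stachowiak~\cite{DKS22} ruled out latency $o(n\log n/(\log\log n)^2)$ with high probability. Cai, Chen, Du, Kopelowitz, Pettie, and Plosk~\cite{CCD26} showed that the optimal latency of memoryless protocols is $\Theta(n\log n/\log\log n)$ in expectation and $\Theta(n\log^2n/\log\log n)$ with high probability.

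\item[A Global Clock.] In the \GlobalClock{} model a party also knows the index of the current slot. Goldberg, MacKenzie, Paterson, and Srinivasan~\cite{GMPS00} gave a protocol with constant expected latency at any Poisson rate below $1/e$. Cai et al.~\cite{CCD26} achieved latency $n(\log\log n)^{1+o(1)}$ against an adaptive adversary. Both protocols divide the slots among an unbounded hierarchy of classes, and read an unbounded number of clock bits to do so.

\item[Partial Information.] Bender et al.~\cite{BFK26} study a clock that reports $\lceil t/k\rceil$, in a different model where an adversary schedules every step of every party. Gilbert, Newport, Vaidya, and Weaver~\cite{GNVW21} bound the value of advice about the set of participants. We know of no earlier work that limits the number of bits an acknowledgment-based party learns about the time.
\end{description}

Cai et al.~\cite[Question 1.1]{CCD26} ask for the least that must be added to the acknowledgment-based model to obtain constant throughput or linear latency. A global clock is a large addition, since it supplies unboundedly many bits. This suggests a quantitative form of their question.

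\begin{question}
How many bits of information about the global time does a party need in order to obtain the benefits of a global clock?
\end{question}

\subsection{New Results}

A \emph{$b$-bit clock} is a function $c$ from slots to $\{0,1\}^b$. It is deterministic, chosen together with the protocol, and known to the adversary. A party woken in slot $a$ is told the \emph{reading} $c(a)$ and never sees the clock again. So $b=0$ is the \LocalClock{} model. All of our protocols are \emph{memoryless}: a party grabs independently in each slot, with a probability that depends only on its reading and its age.

\paragraph{The Unbounded Setting.}
Call a protocol \emph{strongly stable} under an arrival process if there are $C,\gamma>0$ such that, for all slots $a$ and all $x\ge0$,
\[
\Pr[\text{some party woken in slot $a$ has latency greater than $x$}]\le C\,2^{-x^\gamma}.
\]
For the processes considered here, this bounds the expected backlog by a constant at all times. Our main result is that one bit is enough.

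\begin{theorem}\label{thm:stable}
For every $B\ge1$ there are a rate $\lambda>0$, a one-bit clock, and a memoryless protocol that is strongly stable
\begin{enumerate}
\item under Poisson wake-ups of any rate at most $\lambda$, and
\item against every adaptive adversary that wakes at most $\lambda|I|+B$ parties in each interval $I$.
\end{enumerate}
\end{theorem}

The bit cannot be removed. The next statement follows from the argument of Kelly and MacPhee~\cite{KM87}, and we include a short proof.

\begin{proposition}\label{prop:zero}
No \LocalClock{} protocol, memoryless or not, is strongly stable at any positive Poisson rate.
\end{proposition}

The rate in Theorem~\ref{thm:stable} is a very small constant. With more bits we recover the entire range of rates that~\cite{GMPS00} obtains from a full clock.

\begin{theorem}\label{thm:rate}
For every $\lambda\in(0,1/e)$ there are an integer $b$, a $b$-bit clock, and a memoryless protocol that is strongly stable under Poisson wake-ups of rate $\lambda$.
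\end{theorem}

\paragraph{The Finite Setting.}
One bit also removes nearly all of the logarithmic overhead of the \LocalClock{} model.

\begin{theorem}\label{thm:latency}
For every integer $K\ge2$ there are a one-bit clock of period $K^{O(1)}$ and a memoryless protocol that, for every $n\ge 3$, has latency $K^{O(1)}n(\log n)^{1/K}$ in expectation and with high probability, against an adaptive adversary.
\end{theorem}

A fixed $K$ gives latency $O(n\log^{\epsilon}n)$, for any desired $\epsilon>0$, with no knowledge of $n$. Given an upper bound $N\ge n$, the choice $K=\lceil\log\log N\rceil$ gives $n(\log\log N)^{O(1)}$. Even a quasipolynomial upper bound therefore yields the \GlobalClock{} guarantee of~\cite{CCD26}, up to the exponent of $\log\log n$. Our exponent is a large absolute constant.

The choice of the bit matters. The obvious candidate is the parity of $t$, and its overhead is about $\sqrt{\log n}$.

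\begin{theorem}\label{thm:counter}
Fix an integer $M\ge1$.
\begin{enumerate}
\item With the clock $c(t)=t\bmod M$, some memoryless protocol has expected latency $O(n(\log n)^{1/M})$ against an adaptive adversary.
\item For every clock of period $M$ and every memoryless protocol, there are infinitely many $n$ for which an oblivious adversary forces expected latency $\Omega\bigl(n(\log n)^{1/M}/(\log\log n)^{1+1/M}\bigr)$.
\end{enumerate}
\end{theorem}

So each additional bit of a counter takes a square root of the overhead, up to $\log\log n$ factors. Part 2 also shows that, for memoryless protocols, the period in Theorem~\ref{thm:latency} must be at least $K$.

\subsection{Organization}

Section~\ref{sec:overview} outlines the ideas and Section~\ref{sec:model} fixes the model. Section~\ref{sec:stable} proves Theorems~\ref{thm:stable} and~\ref{thm:rate}. Section~\ref{sec:latency} proves Theorem~\ref{thm:latency} and the first part of Theorem~\ref{thm:counter}. The lower bounds are in Section~\ref{sec:lower}, and open problems are in Section~\ref{sec:open}.

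\section{Technical Overview}\label{sec:overview}

A global clock lets a protocol keep different kinds of traffic apart. A party with one bit cannot tell which class a given slot belongs to. We show that it does not need to. It is enough to have a set of waiting times that \emph{sometimes} leads to the right class and \emph{never} leads to a protected one. Grabs that land elsewhere do no harm.

The first requirement asks that a difference set be large, and the second that a related sumset be small. Haight~\cite{Hai73} found sets $A\subseteq\Z_m$ with $A-A=\Z_m$ and $A+A+A+A\ne\Z_m$, which is what we need.

\paragraph{Stability.}
Protocols become unstable when old parties jam the resource, so that new parties grow old in turn. We group parties into \emph{levels} by age. The clock maintains a \emph{phase} in $\Z_m$, which equals $t\bmod m$ except in rare \emph{special} slots. Each level has its own special slots. From one bit about its initial phase, a party of level $j$ can avoid the slots of phase zero, other than those special to level $j$, and can still reach phase zero in those special slots. So however many parties accumulate at level $j$, most slots of phase zero stay free of them.

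This separation is imperfect, because the phase shifts of higher levels mislead some parties. We treat the resulting grabs as \emph{faults}, and show that each level absorbs the faults of the level below. This is a multiscale argument in the spirit of G\'acs~\cite{Gac01}.

\paragraph{Latency.}
We use Haight's set in each digit of a base-$m$ number to split the resource into $M$ channels, with only a polynomial slowdown. The construction resembles the coordinate-wise set pairs of Cohn, Kleinberg, Szegedy, and Umans~\cite{CKSU05}. The new point is that two readings suffice to cover \emph{all} wake-up times. On the channels we run exponential backoff with different multipliers, following the idea and the heavy/normal/light analysis of Cai et al.~\cite{CCD26}.

\paragraph{Counters.}
Against a clock of period $M$, the adversary wakes parties only at multiples of $M$. Repeated pigeonholing finds a range of scales in which each residue class is either almost unused, or used so much that it can be jammed. Jamming by randomly timed wake-ups goes back to~\cite{DKS22,CCD26}.

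\section{Models, Metrics, and Basic Tools}\label{sec:model}

\paragraph{Parties and Histories.}
Slots are indexed by integers, and nobody is woken before slot $0$. A party woken in slot $a$ has \emph{age} $t-a$ in slot $t$, and may grab at ages $1,2,\ldots$. It is \emph{active} up to and including the slot of its success. In a memoryless protocol we let each party keep flipping its coins after it has left. It grabs when it is active and its coin shows heads.

The \emph{history} $H_t$ records all wake-ups and coin flips in slots before $t$. An \emph{adaptive} adversary chooses the wake-ups of slot $t$ knowing $H_t$, and an \emph{oblivious} one fixes all wake-ups in advance. In the finite setting, a bound holds \emph{with high probability} if each party meets it with probability at least $1-n^{-2}$.

\paragraph{Arrival Processes.}
An arrival process is \emph{$(\lambda,B)$-bounded} if, for every interval $I$ of at most $1/\lambda$ slots, with first slot $s$, and every integer $k\ge B$,
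\begin{equation}\label{eq:arrivals}
\Pr[\text{more than $k$ wake-ups in $I$}\mid H_s]\le2^{-k^{1/3}}.
\end{equation}
For $\lambda\le1$, Poisson wake-ups of rate at most $\lambda$ are $(\lambda,1)$-bounded. The adversary of Theorem~\ref{thm:stable} is $(\lambda,B+1)$-bounded. Under~\eqref{eq:arrivals} the number of wake-ups in a slot has bounded second moment. By Cauchy--Schwarz, strong stability then bounds the expected number of active parties uniformly in time.

\paragraph{Probability Bounds.}
The \emph{contention} of a slot is the sum of the grab probabilities of the active parties. The following standard estimates come from $1-p\le e^{-p}$, and from $1-p\ge4^{-p}$ for $p\le1/2$.

\begin{lemma}\label{lem:alone}
Consider independent coins with biases $p_v$ that sum to $\sigma$. The probability that $v$ alone shows heads is at most $p_ve^{1-\sigma}$. If all biases are at most $1/2$, it is at least $p_v4^{-\sigma}$.
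\end{lemma}

We use Chernoff bounds freely. They also apply to a sequence of dependent trials whose success probabilities, conditioned on the past, obey fixed upper or lower bounds.

\paragraph{Haight's Sets.}
Write $kA$ for the $k$-fold sumset $A+\cdots+A$. We use Haight's theorem in the form proved by Ruzsa.

\begin{theorem}[{Haight~\cite{Hai73}; Ruzsa~\cite[Lemma 4.1]{Ruz16}}]\label{thm:haight}
For every positive integer $k$ and every $\epsilon>0$ there are a modulus $m$ and a set $A\subseteq\Z_m$ with $A-A=\Z_m$ and $|kA|<\epsilon m$.
\end{theorem}

Apply this with $k=4$ and $\epsilon=1/4$, and translate $A$ to contain $0$. The set $4A$ is too small to meet every triple of consecutive residues. We may therefore fix, for the whole paper, constants $m$, $A$, and $g\in\Z_m$ with
\begin{equation}\label{eq:haight}
0\in A,\qquad A-A=\Z_m,\qquad \{g-1,g,g+1\}\cap4A=\emptyset.
\end{equation}

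\section{Stability with One Bit}\label{sec:stable}

Theorem~\ref{thm:stable} is a consequence of the following statement.

\begin{theorem}\label{thm:formal}
For every $B$ there are $\lambda\in(0,1]$, a one-bit clock, and a memoryless protocol that is strongly stable under every $(\lambda,B)$-bounded arrival process.
\end{theorem}

\subsection{The Clock and the Protocol}

Put $A_0=A$, $A_1=-A$, $R_0=A$, and $R_1=g-A$. By~\eqref{eq:haight},
\begin{equation}\label{eq:gadget}
R_i-A_i=\Z_m\quad(i=0,1),\qquad\text{and}\qquad (R_0+A_0)\cap(R_1+A_1)=\emptyset.
\end{equation}
Choose $P_0\equiv1\pmod m$, sufficiently large in terms of $m$ and $B$. All numerical estimates in this section hold for such a choice. Define
\[
W_j=P_j^{13},\qquad q_{j,0}=mW_{j-1}+1,\qquad q_{j,1}=2mW_{j-1}+1,\qquad P_j=P_{j-1}\,q_{j,0}\,q_{j,1},
\]
and set $\lambda=1/W_1$. The numbers $q_{j,0}$ and $q_{j,1}$ are coprime. They and $P_j$ are congruent to $1$ modulo $m$. Moreover
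\begin{equation}\label{eq:growth}
W_{j-1}^2\le P_j\le W_{j-1}^3,\qquad\text{so}\qquad W_j\le P_{j-1}^{507}.
\end{equation}

\paragraph{The Clock.}
For $j\ge1$, $i\in\{0,1\}$, and $t\in\Z$, let $d=\lfloor t/P_{j-1}\rfloor\bmod q_{j,i}$. Define $\delta_{j,i}(t)\in A_i$ to be $d$ if $d<m$ and $d\in A_i$, and to be $0$ otherwise. This function has period $P_{j-1}q_{j,i}$. For fixed $t$ it vanishes for all large $j$. Call $t$ \emph{$j$-special} if $\delta_{j,0}(t)\neq0$ or $\delta_{j,1}(t)\ne0$. Working in $\Z_m$, let
\[
\varphi_j(t)=t-\sum_{l\le j}\bigl(\delta_{l,0}(t)+\delta_{l,1}(t)\bigr),\qquad
\psi_j(t)=\sum_{l>j}\bigl(\delta_{l,0}(t)+\delta_{l,1}(t)\bigr).
\]
The \emph{phase} $\varphi(t)=\varphi_j(t)-\psi_j(t)$ does not depend on $j$. The clock reads $c(t)=1$ if $-\varphi(t)\in R_0+A_0$, and $c(t)=0$ otherwise. By~\eqref{eq:gadget},
\begin{equation}\label{eq:miss}
0\notin\varphi(a)+R_{c(a)}+A_{c(a)}\qquad\text{for every slot }a.
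\end{equation}

\paragraph{The Protocol.}
A party idles up to age $W_0$. It has \emph{level} $j\ge1$ while its age is in $(W_{j-1},W_j]$. A party of level $j$ with reading $i$ grabs with probability $\pi_j=P_j^{-11}$ if its age belongs to
\[
T_{j,i}=\{x:\ P_{j-1}q_{j,1-i}\text{ divides }x,\text{ and }x\bmod m\in R_i\},
\]
and idles otherwise.

\begin{lemma}\label{lem:clock}
For every $j\ge1$ the following hold.
\begin{enumerate}
\item An interval of at most $7W_j$ slots contains at most $2mP_j$ slots that are $(j+1)$-special, and $\psi_{j+1}$ changes value at most once in it.
\item An interval of at least $2P_{j+1}$ slots contains $4W_j$ consecutive slots on which $\psi_j$ is constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $\delta_{j+1,i}$ has period greater than $7W_j$ and is nonzero in at most $mP_j$ slots per period. The function $\psi_{j+1}$ is constant on each block $[z,z+P_{j+1})$ with $P_{j+1}\mid z$, and $P_{j+1}\ge W_j^2$. This proves Part 1.

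An interval as in Part 2 contains a whole block. The slots in $[z+mP_j,\,z+q_{j+1,0}P_j)$ are not $(j+1)$-special, so $\psi_j=\psi_{j+1}$ on them. There are more than $4W_j$ such slots.
\end{proof}

The next two lemmas use the two halves of~\eqref{eq:gadget}. If $x\in T_{j,i}$, then $x$ is a multiple of the period of $\delta_{j,1-i}$, and of the periods of all $\delta_{l,0},\delta_{l,1}$ with $l<j$. Hence
\begin{equation}\label{eq:shift}
\varphi_j(a+x)=\varphi_j(a)+x+\delta_{j,i}(a)-\delta_{j,i}(a+x).
\end{equation}

\begin{lemma}[Avoidance]\label{lem:avoid}
Suppose a party woken in slot $a$ grabs in slot $t$ while it has level $j$. If $t$ is not $j$-special and $\psi_j(t)=\psi_j(a)$, then $\varphi(t)\ne0$.
\end{lemma}

\begin{proof}
Let $i=c(a)$. By~\eqref{eq:shift}, $\varphi(t)=\varphi(a)+(t-a)+\delta_{j,i}(a)\in\varphi(a)+R_i+A_i$. Now apply~\eqref{eq:miss}.
\end{proof}

\begin{lemma}[Reachability]\label{lem:reach}
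For all $a$, $j$, $i$, and $h\in\Z_m$, there is a residue class modulo $mP_j$ whose members $x$ all satisfy $x\in T_{j,i}$ and $\varphi_j(a+x)=h$.
\end{lemma}

\begin{proof}
Choose $r\in R_i$ and $d\in A_i$ with $r-d=h-\varphi_j(a)-\delta_{j,i}(a)$, and regard $d$ as an integer in $[0,m)$. Write $x=P_{j-1}q_{j,1-i}\,y$. By the Chinese remainder theorem, the conditions
\[
y\equiv r\pmod m,\qquad \lfloor a/P_{j-1}\rfloor+q_{j,1-i}\,y\equiv d\pmod{q_{j,i}}
\]
define a class of $y$ modulo $mq_{j,i}$, and hence a class of $x$ modulo $mP_j$. On this class $x\equiv r\pmod m$ and $\delta_{j,i}(a+x)=d$. The claim follows from~\eqref{eq:shift}.
\end{proof}

\subsection{Faults}

\begin{definition}
A slot $t$ is a \emph{$j$-fault} if $\varphi(t)=0$, $t$ is not $(j+1)$-special, and some party of level greater than $j$ grabs in $t$. We define two events, both determined by $H_t$.
\begin{description}
\item[$\Crowd_j(t)$:] More than $P_j^{10}$ parties of level $j$ are active in slot $t$, although $[t-4W_j,t)$ contains no $j$-fault.
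\item[$\Late_j(t)$:] A party of age $W_j+1$ is active in slot $t$, although $[t-6W_j,t)$ contains no $j$-fault.
\end{description}
\end{definition}

The main lemma says that, in the absence of faults, each level recovers from an arbitrary past.

\begin{lemma}\label{lem:main}
For all $j\ge1$ and all $t$,
\[
\text{\rm(a)}\ \ \Pr[\Crowd_j(t)\mid H_{t-4W_j}]\le2^{-P_j^{1/4}},\qquad
\text{\rm(b)}\ \ \Pr[\Late_j(t)\mid H_{t-6W_j}]\le2^{-P_j^{1/5}}.
\]
\end{lemma}

\begin{proof}
We use induction. Part (a) at level $j\ge2$ uses Part (b) at level $j-1$, and Part (b) at level $j$ uses Part (a) at levels $1,\ldots,j$. Abbreviate $P=P_j$, $W=W_j$, and $w=W_{j-1}$, and recall that $w\le\sqrt P$.

\medskip\noindent\emph{Proof of Part (a).}
If $j=1$, the parties in question were woken in an interval of $W_1=1/\lambda$ slots, and~\eqref{eq:arrivals} gives the bound. Let $j\ge2$ and $I=[t-4W,t)$. We first exclude three events.
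\begin{enumerate}
\item[(i)] Some slot of $I$ has more than $P$ wake-ups. This has probability at most $4W2^{-P^{1/3}}$.
\item[(ii)] One of the first $P$ parties woken in some slot of $I$ flips more than $2P^2$ heads at level $j$. Since $\pi_jW=P^2$, this has probability at most $4WPe^{-P^2/3}$.
\item[(iii)] $\Late_{j-1}(s)$ holds for at least $6wP$ slots $s\in[t-3W,t]$. Then it holds for $P$ slots that are pairwise at least $6w$ apart. For a fixed choice of these slots we can apply the induction hypothesis to each in turn. By~\eqref{eq:growth}, the total probability is at most $\bigl(4W2^{-P_{j-1}^{1/5}}\bigr)^P\le2^{-P}$.
\end{enumerate}
These bounds sum to at most $2^{-P^{1/4}}$. Assume that none of (i)--(iii) occurs and that $I$ has no $j$-fault. We show that at most $P^{10}$ parties of level $j$ are active in slot $t$.

Let $X$ be the set of $(j+1)$-special slots in $I$. By Lemma~\ref{lem:clock}, $|X|\le2mP$, and there is $\tau\le t$ such that $\psi_{j+1}$ is constant on the part of $I$ before $\tau$ and on the rest of $I$.

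Consider a $(j-1)$-fault $s\in[t-3W,t)$ with $s\notin X$. It is not a $j$-fault, so it is caused by a party of level exactly $j$, woken in some slot $a\in I$. Lemma~\ref{lem:avoid} gives $\psi_j(a)\ne\psi_j(s)$. Since $\psi_j=\psi_{j+1}$ on $I\setminus X$, either $a\in X$ or $a<\tau\le s$. So the $(j-1)$-faults in $[t-3W,t)$ are of two kinds.
\begin{itemize}
\item A \emph{local} fault lies in $X$, or is caused by a level-$j$ party woken in $X$. There are at most $2mP(1+P\cdot2P^2)\le6mP^4$ local faults.
\item A \emph{crossing} fault lies at or after $\tau$, and is caused by a level-$j$ party woken before $\tau$.
\end{itemize}

Call $s$ an \emph{entry} if a party of age $w+1$ is active in slot $s$. Each entry in $[t-2W-6w,t]$ brings at most $P$ parties into level $j$. At any entry $s$, either $\Late_{j-1}(s)$ holds or $[s-6w,s)$ contains a $(j-1)$-fault.

All of the classified faults before $\tau$ are local. Hence the number of entries in $[t-2W-6w,\min(\tau+w,t)]$ is at most
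\[
6wP+6w\cdot6mP^4+w\le P^5.
\]
A crossing fault in $[t-W-6w,t)$ is caused by a party that came in at one of these entries. There are thus at most $P^5\cdot P\cdot2P^2=2P^8$ such faults. It follows that the number of entries in $(t-W,t]$ is at most
\[
6wP+6w(6mP^4+2P^8)\le P^9.
\]
Every level-$j$ party active in slot $t$ came in at one of these entries, so there are at most $P^{10}$ such parties.

\medskip\noindent\emph{Proof of Part (b).}
Let $a=t-W-1$, and fix a party $u$ woken in slot $a$.

\smallskip\noindent\emph{Step 1: Many opportunities.}
By Lemma~\ref{lem:clock}, $(a+W/3,a+W]$ contains at least $W/3-1$ consecutive slots on which $\psi_{j+1}$ has a constant value $h$. By Lemma~\ref{lem:reach}, at least $W/(3mP)-2$ of them, spaced $mP$ apart, satisfy $s-a\in T_{j,c(a)}$ and $\varphi_j(s)=h$. The intervals $[s-7w,s]$ for these slots are disjoint. Discard each $s$ whose interval contains a $(j+1)$-special slot, which removes at most $2mP$ of them.

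Call the remaining slots \emph{opportunities}. They form a deterministic set of size at least $W/(4mP)$. Each opportunity $s$ has $\varphi(s)=0$, and the coin of $u$ in slot $s$ has bias $\pi_j$.

Say that an opportunity $s$ is \emph{calm} if $[s-7w,s)$ has no $j$-fault, and at most $P^{10}$ parties of level $j$ are active in each slot of $[s-7w,s]$. This is determined by $H_s$. Let $Y_s$ be the event that $s$ is calm and some party other than $u$, of level at most $j$, grabs in $s$.

\smallskip\noindent\emph{Step 2: $\Pr[Y_s\mid H_{s-7w}]\le1/2$.}
For $1\le l\le j$ let $J_l=[s-7W_{l-1},s]$. Suppose $Y_s$ holds. Ignoring a grab by $u$ in slot $s$, let $l\le j$ be the largest level such that a party of level $l$ grabs in some slot $s'\in J_l$.

If $l=j$, then at most $P_l^{10}$ parties of level $l$ are active in $s'$, because $s$ is calm. If $l<j$, then $[s-7W_l,s)$ has no $l$-fault. Indeed, levels $l+1,\ldots,j$ do not grab there, by the maximality of $l$. A grab of higher level in a slot of phase zero would be a $j$-fault, since $J_j$ has no $(j+1)$-special slot. So either $\Crowd_l(s')$ holds, or again at most $P_l^{10}$ parties of level $l$ are active in $s'$.

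The probability that at most $P_l^{10}$ parties of level $l$ are active in $s'$ and one of them grabs is at most $1/P_l$. For $l<j$ we have $s'-4W_l\ge s-7w$, so Part (a) applies to $\Crowd_l(s')$ conditioned on $H_{s-7w}$. A union bound over $l$ and $s'$ gives
\[
\Pr[Y_s\mid H_{s-7w}]\le\sum_{l=1}^{j}8W_{l-1}\Bigl(\frac1{P_l}+2^{-P_l^{1/4}}\Bigr)\le\sum_{l\ge1}\frac{16}{\sqrt{P_l}}\le\frac12.
\]

\smallskip\noindent\emph{Step 3: Some opportunity is taken.}
Let $Z_s$ be the event that $s$ is calm and either $Y_s$ holds or the coin of $u$ in slot $s$ shows tails. That coin is independent of $Y_s$, so $\Pr[Z_s\mid H_{s-7w}]\le1-\pi_j/2$. The event $Z_s$ is determined by $H_{s+1}$, and opportunities are more than $7w$ apart. Hence $Z_s$ holds at every opportunity with probability at most
\[
\exp\Bigl(-\frac{\pi_j}{2}\cdot\frac{W}{4mP}\Bigr)=e^{-P/(8m)}.
\]

Now suppose that $[t-6W,t)$ has no $j$-fault and that $\Crowd_j(s')$ fails for all $s'\in[a,t)$. Then every opportunity is calm, and no party of level above $j$ grabs at an opportunity. If $Z_s$ fails at some opportunity, then $u$ has succeeded by slot $s<t$. Taking a union bound over the first $P$ parties woken in slot $a$, we get
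\[
\Pr[\Late_j(t)\mid H_{t-6W}]\le2^{-P^{1/3}}+Pe^{-P/(8m)}+(W+1)2^{-P^{1/4}}\le2^{-P^{1/5}}.\qedhere
\]
\end{proof}

\subsection{Proof of Stability}

It remains to remove the assumption that there are no faults. Let $E_j(t)$ be the event that a party of age $W_j+1$ is active in slot $t$. The following deterministic lemma traces any such party back to a $\Late$ event.

\begin{lemma}\label{lem:root}
If $E_j(t)$ holds, where $j\ge1$, then $\Late_l(s)$ holds for some $l\ge j$ and some $s\in[t-W_{l+2},t]$.
\end{lemma}

\begin{proof}
Let $l\ge j$ be the largest level such that $E_l(s)$ holds for some $s\in[t-2W_{l+1},t]$. A largest one exists because no party is woken before slot $0$. For $k>l$, any party that entered level $k+1$ by slot $t$ did so before $t-2W_{k+1}$, and left that level before $t-W_{k+1}$. So no party of level $l+2$ or more is active in $[t-W_{l+2},t]$.

By Lemma~\ref{lem:clock}(2), the interval $[t-W_{l+2},t-2W_{l+1}]$ contains an interval $J=[s_0,s_0+3W_{l+1}]$ on which $\psi_{l+1}$ is constant. Put $s_1=s_0+2W_{l+1}$, and let $s$ be the first slot at or after $s_1$ for which $E_l(s)$ holds. By the choice of $l$ we have $s\le t$.

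Suppose that some $s'\in[s-6W_l,s)$ is an $l$-fault. It is caused by a party of level exactly $l+1$, woken in some slot $a$. By the minimality of $s$, this party entered level $l+1$ before $s_1$, so $s'<s_1+W_{l+1}$. Also $a\ge s'-W_{l+1}\ge s_0$. Thus $a$ and $s'$ both lie in $J$. An $l$-fault is not $(l+1)$-special, so Lemma~\ref{lem:avoid} gives $\varphi(s')\ne0$, a contradiction. Hence $\Late_l(s)$ holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formal}]
By Lemmas~\ref{lem:main} and~\ref{lem:root} and by~\eqref{eq:growth},
\[
\Pr[E_j(t)]\le\sum_{l\ge j}(W_{l+2}+1)\,2^{-P_l^{1/5}}\le2^{-P_j^{1/6}}
\]
for all $t$ and all $j\ge1$. Let $W_j\le x<W_{j+1}$. If a party woken in slot $a$ has latency greater than $x$, then $E_j(a+W_j+1)$ holds. Since $x<P_j^{507}$, this has probability at most $2^{-x^{1/3042}}$. The values $x<W_1$ are absorbed by the constant $C$.
\end{proof}

\begin{remark}
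The bit can be almost constant. Start from Theorem~\ref{thm:haight} with a smaller $\epsilon$. On each block $[z,z+P_0)$ with $P_0\mid z$, the phase cycles through $\Z_m$, so the clock reads $1$ in at most a $2\epsilon$ fraction of the slots. All parties woken in the other slots run one and the same \LocalClock{} protocol. The rate $\lambda$ then depends on $\epsilon$.
\end{remark}

\subsection{Rates Approaching $1/e$}

We add a standard first stage that clears almost every batch of arrivals, much as in~\cite{GMPS00}. The one-bit protocol handles the rest.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\lambda_0$ and $c$ be the rate and the clock of Theorem~\ref{thm:formal} for $B=1$. Divide time into frames of $Q$ slots, where $Q$ is a large constant. The last slot of frame $f$ serves as \emph{virtual slot} $f$.

A party woken in frame $f$ is told its position in the frame and the bit $c(f+1)$. It runs the schedule below in the first $Q-1$ slots of frame $f+1$. If it is still active, it then runs the one-bit protocol on the virtual slots, as if woken in virtual slot $f+1$.

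Choose $\eta>0$ with $e\lambda(1+\eta)^2/(1-\eta)<1-2\eta$, and let $n_r=(1+\eta)(1-\eta)^r\lambda Q$. For each $r\ge0$ with $n_r>\sqrt Q$, stage $r$ lasts $\lceil e\eta n_r(1+\eta)/(1-\eta)\rceil$ slots and uses grab probability $1/n_r$. For large $Q$ these stages leave at least $\eta Q$ of the $Q-1$ slots. In the remaining slots the grab probability is $1/\sqrt Q$.

The batch has at most $n_0$ parties, except with probability $e^{-\Omega(Q)}$. While the number of active parties of the batch is in $(n_{r+1},n_r]$, each slot of stage $r$ has a success with probability at least $(1-\eta)/e$. So a stage that begins with at most $n_r$ parties ends with at most $n_{r+1}$, except with probability $e^{-\Omega(n_r)}$. Once at most $\sqrt Q$ parties remain, each succeeds in each of the final slots with probability at least $1/(e\sqrt Q)$. Altogether the batch leaves a survivor with probability $e^{-\Omega(\sqrt Q)}$.

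The numbers of survivors of different batches are independent, and do not depend on the coins used in virtual slots. Consider an interval of at most $1/\lambda_0$ virtual slots. For $1\le k\le6Q/\lambda_0$, it has more than $k$ virtual wake-ups with probability at most $\lambda_0^{-1}e^{-\Omega(\sqrt Q)}\le2^{-k^{1/3}}$, provided $Q$ is large. For larger $k$ the probability is at most $2^{-k}$, because the count is bounded by a Poisson variable of mean at most $Q/\lambda_0$. The virtual arrivals are thus $(\lambda_0,1)$-bounded, and Theorem~\ref{thm:formal} applies. The clock has $\lceil\log_2Q\rceil+1$ bits.
\end{proof}

\section{Near-Linear Latency with One Bit}\label{sec:latency}

\subsection{Channels from One Bit}

\begin{definition}
Let $c$ be a clock of period $P$. An \emph{$M$-channel system} for $c$ consists of sets $D_k\subseteq\Z_P$ and $T_{k,i}\subseteq\Z_P$, for $0\le k<M$ and each reading $i$, such that for every slot $a$,
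\[
(a+T_{j,c(a)})\cap D_k\ne\emptyset\quad\text{if and only if}\quad j=k.
\]
\end{definition}

The set $D_k$ is channel $k$, and $T_{k,i}$ lists the ages at which a party with reading $i$ tries to use it. The counter $t\bmod M$ has an $M$-channel system, namely $D_k=\{k\}$ and $T_{k,i}=\{k-i\}$. It uses $M$ different readings. Two are enough.

\begin{lemma}\label{lem:channels}
For every $M\ge2$, some one-bit clock of period $M^{O(1)}$ has an $M$-channel system.
\end{lemma}

\begin{proof}
Consider four \emph{types} of pairs $(U,V)$ of subsets of $\Z_m$:
\[
\text{1: }(\{0\},\Z_m),\qquad\text{2: }(\Z_m,\{0\}),\qquad\text{3: }(A,A),\qquad\text{4: }(-A,-A).
\]
Each type has $U-V=\Z_m$. Give every channel $k$ a type $(U_{k,l},V_{k,l})$ in each of $L$ positions $l$. Do this so that every assignment of types to at most four distinct channels appears in some position. There are at most $(4M)^4$ assignments, and a random choice misses a given one with probability at most $(255/256)^L$. So $L=O(\log M)$ suffices.

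Let $P=m^L$, and write the elements of $\Z_P$ in base $m$. Let $D_k$ consist of the elements whose $l$th digit is in $U_{k,l}$ for all $l$. Let $T_{k,i}$ consist of those whose $l$th digit is in $V_{k,l}-ig$ for all $l$. The $l$th digit of $d-s$ is $d_l-s_l-\beta_l\bmod m$, where the borrow $\beta_l\in\{0,1\}$ depends only on lower digits. Choosing the digits from lowest to highest shows that
\begin{equation}\label{eq:cover}
D_k-T_{k,i}=\Z_P.
\end{equation}

Let $Z_i=\bigcup_{j\ne k}(D_k-T_{j,i})$. We claim that $Z_0\cap Z_1=\emptyset$. Otherwise $D_k-T_{j,0}$ meets $D_{k'}-T_{j',1}$ for some $j\ne k$ and $j'\ne k'$. Comparing digits, we find that in every position $l$ the set
\[
S_l=U_{k,l}-V_{j,l}-U_{k',l}+V_{j',l}
\]
meets $\{g-1,g,g+1\}$. There are two cases.
\begin{itemize}
\item If $j=j'$ or $k=k'$, then $\{k,k'\}$ and $\{j,j'\}$ are disjoint. In some position, $k$ and $k'$ have type 1 while $j$ and $j'$ have type 2. There $S_l=\{0\}\subseteq4A$.
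\item Otherwise $\{k,j'\}$ and $\{j,k'\}$ are disjoint. In some position, $k$ and $j'$ have type 3 while $j$ and $k'$ have type 4. There $S_l=4A$.
\end{itemize}
Both cases contradict~\eqref{eq:haight}, which proves the claim.

Let $c(a)=1$ if $a\bmod P\in Z_0$, and $c(a)=0$ otherwise. Then $a\bmod P\notin Z_{c(a)}$, so $a+T_{j,c(a)}$ misses $D_k$ whenever $j\ne k$. By~\eqref{eq:cover}, it meets $D_j$.
\end{proof}

\subsection{The Algorithm}

Suppose we have an $M$-channel system of period $P$. Replacing $P$ by a multiple, we may assume $P\ge\max(M,10^4)$. Fix $\theta\in\{0,1\}$ such that $\epsilon=(1+\theta)/M$ is at most $1$. For $0\le k<M$, define $p_k(x)=0$ when $x\le P$, and otherwise
\[
p_k(x)=\frac{100P(\ln y)^{\theta-k\epsilon}}{y},\qquad\text{where }y=x+P^2.
\]
For $x>P$ these functions are at most $1/2$, are nonincreasing, and satisfy $p_k(x+P)\ge p_k(x)/2$.

A party with reading $i$ and age $x$ flips a coin of bias $p_k(x)$ for each $k$ with $x\bmod P\in T_{k,i}$. It grabs if any of these coins shows heads. In a slot of $D_k$, only coins for channel $k$ are ever flipped.

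\begin{lemma}\label{lem:latency}
Against an adaptive adversary that wakes $n\ge3$ parties, this protocol has expected latency $O(P^5n(\ln n)^\epsilon)$. If $\theta=1$, the same bound holds with high probability.
\end{lemma}

\begin{proof}
Let $X\ge X_0=P^5n(\ln n)^\epsilon$ be a multiple of $P$, and let $F=(3\ln X)^\epsilon$. The ratio $X/F$ increases with $X$, and $\ln X_0\le7\ln P\ln n$. Hence $X/F\ge P^4n$. Condition on the history when a party $u$ reaches age $X$. We show that
\begin{equation}\label{eq:double}
\Pr[u\text{ is active at age }2X]\le e^{-2(\ln X)^\theta}+X^{-2}.
\end{equation}

Divide the next $X$ slots into $X/P$ frames of length $P$. A frame is \emph{fresh} if some party was woken in the $P$ slots before it. At most $n$ frames are fresh.

Consider a frame that is not fresh, starting in slot $t$. Parties woken during the frame are silent in it. Let $S$ be the set of active parties woken before $t$, and let $x_v>P$ be the age of $v\in S$ in slot $t$. Put $\sigma_k=\sum_{v\in S}p_k(x_v)$. For each $v\in S$ and each $k$, the frame has a slot of $D_k$ in which $v$ flips a coin. The biases of all coins of $S$ in that slot sum to at most $\sigma_k$. By Lemma~\ref{lem:alone},
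\begin{equation}\label{eq:frame}
\sigma_k\le1\quad\Longrightarrow\quad\Pr[v\text{ succeeds in the frame}\mid H_t]\ge p_k(x_v)/8.
\end{equation}
The frames that are not fresh fall into three classes, each determined by $H_t$.

\begin{description}
\item[Heavy: $\sigma_{M-1}>1$.] The exponent of $\ln y$ in $p_{M-1}$ is $\epsilon-1$. By monotonicity, each party contributes at most $100P(\ln3X)^\epsilon/\epsilon\le100P^2F$ to $\sigma_{M-1}$ over all frames. So at most $101P^2Fn\le X/(4P)$ frames are fresh or heavy.

\item[Normal: $\sigma_{M-1}\le1<\sigma_0$.] Choose $k$ with $\sigma_k\le1<\sigma_{k-1}$. Parties with $x_v+P^2>X^3$ contribute at most $300nP\ln X/X^3\le1/2$ to $\sigma_{k-1}$. All other parties have $p_{k-1}(x_v)\le Fp_k(x_v)$. Thus $\sigma_k\ge1/(2F)$.

By~\eqref{eq:frame}, the expected number of successes in the frame is at least $1/(16F)$. There are at most $P$ successes, so there is at least one with probability at least $1/(16PF)$. Let $\mu=X/(64P^2F)\ge2n$. Since there are at most $n$ successes overall, the probability of seeing $X/(4P)$ or more normal frames is at most $e^{-\mu/8}\le X^{-2}$.

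\item[Light: $\sigma_0\le1$.] If $u$ is active, then by~\eqref{eq:frame} it succeeds with probability at least $4P(\ln X)^\theta/X$. It survives $X/(2P)$ light frames with probability at most $e^{-2(\ln X)^\theta}$.
\end{description}
If fewer than $X/(4P)$ frames are normal, then at least $X/(2P)$ are light. This proves~\eqref{eq:double}.

The right side of~\eqref{eq:double} is at most $1/4$. Applying it to successive doublings of $X$ bounds the expected latency by $O(X_0)$. If $\theta=1$, the right side is $2X^{-2}\le n^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:latency} and~\ref{thm:counter}(1)]
For Theorem~\ref{thm:latency}, use the clock of Lemma~\ref{lem:channels} with $M=2K$, and take $\theta=1$. For Theorem~\ref{thm:counter}(1), use the counter $t\bmod M$ and take $\theta=0$. Both statements follow from Lemma~\ref{lem:latency}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

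\subsection{Periodic Clocks}

Fix a memoryless protocol whose clock has period $M$. Our adversary wakes parties only at multiples of $M$. All parties then have the same reading, and grab at age $x$ with the same probability $p(x)$. A party's age is congruent to the slot number modulo $M$.

Let $N$ be large, and let $\kappa>0$ be a small constant depending on $M$. Put
\[
\Lambda=\ln N,\quad R=\lceil\Lambda^4\rceil,\quad Y=\lfloor\log_RN\rfloor,\quad f=\frac{\kappa Y^{1/M}}{\ln\Lambda},\quad F=100f\ln\Lambda.
\]
For an interval of integers $[z,y]\subseteq[1,Y]$ and a residue $k$ modulo $M$, let
\[
\mu_k[z,y]=\sum\bigl\{p(x):\ x\le R^y,\ \ p(x)\le R^{-z},\ \ x\equiv k\!\!\pmod M\bigr\}.
\]
This quantity can only decrease when the interval shrinks.

\begin{lemma}\label{lem:scales}
There is an interval $[z,y]\subseteq[1,Y]$ with $y\ge z+2$ such that every residue $k$ is one of the following.
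\begin{description}
\item[Idle:] $\mu_k[z,y]\le1/(10M)$.
\item[Busy:] $\mu_k[z+1,y-1]\ge F$ and $\mu_k[z,y]\le\Lambda^3$.
\item[Saturated:] $\mu_k[z+1,y-1]\ge\Lambda^3$.
\end{description}
\end{lemma}

\begin{proof}
Start with $[1,Y]$, and shrink the interval as long as some residue $k$ is of none of the three kinds.

If $\mu_k[z+1,y-1]\ge F$, pass to $[z+1,y-1]$. From then on $\mu_k\le\Lambda^3$.

Otherwise, take $r=\lceil20MF\rceil$ disjoint subintervals of $[z+1,y-1]$, each with $\lfloor(y-z-1)/r\rfloor$ elements. For a subinterval $[z',y']$, the ages $x\le R^{z'-1}$ contribute at most $1/R$ to $\mu_k[z',y']$. The remaining ranges $(R^{z'-1},R^{y'}]$ are disjoint for different subintervals. So some subinterval has $\mu_k\le F/r+1/R\le1/(10M)$. Pass to it. From then on $k$ is idle.

Each residue triggers each kind of step at most once. The two kinds divide the number of elements by at most $2$ and $4r$, respectively. For small $\kappa$, at least $Y/(8r)^M\ge4$ elements remain.
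\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}(2)]
Take $[z,y]$ from Lemma~\ref{lem:scales}, and put $L=R^y\le N$ and $\beta=\lceil\Lambda^2\rceil R^z$. A \emph{batch} is a set of $\beta$ parties woken together. The adversary wakes
\begin{itemize}
\item one batch in slot $0$,
\item $\lceil\Lambda^2\rceil$ parties at each multiple of $M$ in $(0,L/R]$, and
\item a further batch at each multiple of $M$ in $[0,L)$, independently with probability $1/(f\beta)$.
\end{itemize}

Consider a slot $t\in(L/R,L]$ whose residue $k$ is busy or saturated, and suppose nobody ever left. Each age counted in $\mu_k[z+1,y-1]$ would contribute an independent term to the contention in $t$. These terms are at most $\beta R^{-z-1}\le2/\Lambda^2$, and their sum has mean $\mu_k[z+1,y-1]/f\ge1$. So the batches would contribute at least
\begin{equation}\label{eq:static}
\mu_k[z+1,y-1]/(2f),
\end{equation}
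except with probability $e^{-\Lambda^2/16}$. By a union bound and Markov's inequality, we can fix the random choices so that~\eqref{eq:static} holds in all such slots and the random batches contain at most $4L/f$ parties. In total at most $n=\lfloor5L/f\rfloor$ parties are woken.

Until the first success, the contention in a slot $t\le L/R$ is either zero or at least $\eta\Lambda^2$. Here $\eta>0$ is the minimum, over the residue classes on which $p$ is not identically zero, of the first positive value of $p$ in the class. By Lemma~\ref{lem:alone}, some slot $t\le L/R$ has a success with probability $o(1)$.

From slot $L/R$ on, run the process until slot $L$, or until some batch has lost half of its members. Until then, the contention is at least half of~\eqref{eq:static} in each busy or saturated slot. Consider a member of a batch at age $x$. Lemma~\ref{lem:alone} bounds its conditional probability of success by
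\begin{itemize}
\item $e^{1-\Lambda^2/2}$ if $p(x)>R^{-z}$, because of its own batch, and otherwise by
\item $p(x)$ if the residue of $x$ is idle,
\item $p(x)e^{1-F/(4f)}=e\,p(x)\Lambda^{-25}$ if it is busy, and
\item $e^{1-\Lambda^3/(4f)}\le e^{1-\Lambda^2/4}$ if it is saturated.
\end{itemize}
Summed over $x\le L$, these bounds total at most $1/10+o(1)\le1/8$. By a Chernoff bound, a given batch is the one that loses half of its members with probability $e^{-\Omega(\beta)}\le N^{-2}$. So with probability $1-o(1)$ the process runs to slot $L$.

A given party woken in slot $0$ therefore succeeds by slot $L$ with probability at most $1/8+o(1)$. Its expected latency is $\Omega(L)=\Omega(nf)$. Finally, $\beta\le n\le N$, so $n\to\infty$ with $N$, and
\[
f=\Theta\Bigl(\frac{(\log N)^{1/M}}{(\log\log N)^{1+1/M}}\Bigr)=\Omega\Bigl(\frac{(\log n)^{1/M}}{(\log\log n)^{1+1/M}}\Bigr).\qedhere
\]
\end{proof}

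\subsection{Zero Bits}

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
A party sees only failures until it leaves. We may therefore assume that it draws, at wake-up, a random set $X$ of ages at which it will grab. Let $s(x)=\E|X\cap[1,x]|$, and suppose the protocol is strongly stable at rate $\lambda>0$. Let $x_0$ be the least age with $s(x_0)>0$.

A grab in slot $t$ fails if another party is woken in slot $t-x_0$ and has $x_0$ in its set. For the first party woken in a given slot, these blocking events are independent of one another and of its own set. Each has probability at least some constant $\rho\in(0,1)$. By Jensen's inequality, its latency exceeds $x$ with probability at least $\rho^{s(x)}$. Strong stability thus forces $s(x)=\Omega(x^\gamma)$.

The number of parties whose sets call for a grab in slot $t$ is Poisson with mean $\lambda s(t)$. For $t\ge x_0$, the event that this number is at least two is increasing and has positive probability. The probabilities of the complementary events are summable. By the Harris--FKG inequality for Poisson processes, all of these events hold together with positive probability. In that case parties are woken in slot $0$ and nobody ever succeeds, a contradiction.
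\end{proof}

\section{Conclusion and Open Problems}\label{sec:open}

One bit about the wake-up time is necessary and sufficient for strong stability at a positive Poisson rate. One bit also gives latency $O(n\log^\epsilon n)$, or $n(\log\log N)^{O(1)}$ under a known bound $N$.

We made no attempt to optimize constants, and ours are poor, partly because the modulus in Haight's theorem is large. What is the highest Poisson rate that one bit can support? Can a periodic clock support any positive rate? The clock of Section~\ref{sec:stable} combines infinitely many periods.

In the finite setting, we do not know whether a single protocol with a constant number of bits can achieve latency $n(\log\log n)^{O(1)}$ for all $n$, with no upper bound given. It would also be interesting to find the shortest period of a one-bit clock with an $M$-channel system, and to extend Theorem~\ref{thm:counter}(2) beyond memoryless protocols.

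\end{document}
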